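\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dto}{\stackrel{D}{\longrightarrow}}
\def\qed{\hfill$\Box$\medskip}
\begin{document}

\begin{center}
{\Large\bf Optimal estimation of the marginal model with\\[2mm] auxiliary information from many subgroups}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\sc Summary}\end{center}

Known response means in a fixed number of subgroups reduce the variance of root-$n$ estimators in a marginal model (He et al., 2018). We show that refining the partition improves the rate of convergence, and we find the best possible improvement. Suppose that the subgroups classify the covariates of one visit on a grid of width $h$, and that these covariates have an unknown density of H\"older smoothness $s$. With no restriction on the number of subgroups relative to $n$, the minimax mean squared error is of order
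\[
h^2\min(n^{-1},h^{2s})+h^4/n .
\]
This rate has three ranges. In the two outer ranges we construct asymptotically normal estimators that attain the exact local minimax risk. In the middle range we find the exact risk for noninteger $s$. On the finest grids, the variance is smaller by a factor of order $h^2$ than the formula for a fixed partition predicts. We also find the minimax rate, for subgroups of general shape, when means and counts come from a finite external sample.

\bigskip
\noindent{\it Key words:} Auxiliary information; Generalized method of moments; Grouped data; Longitudinal data; Marginal model; Minimax risk.

\section{Introduction}

A marginal model describes how the mean of each repeated measurement depends on covariates, and leaves the dependence within a subject unspecified. Its coefficients are usually estimated by generalized estimating equations (Liang and Zeger, 1986) or by the quadratic inference function (QIF) of Qu et al.\ (2000), which is a generalized method of moments (GMM; Hansen, 1982).

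Summaries from a census or a large study supply further moment restrictions (Imbens and Lancaster, 1994; Chatterjee et al., 2016). He et al.\ (2018) added the response means of $K$ covariate subgroups to the QIF equations. Their main theorem states that, for a fixed partition, the GMM estimator is root-$n$ asymptotically normal with covariance matrix
\begin{equation}\label{old}
V_{\rm fix}=(B_1^\top\Sigma_1^{-1}B_1+B_2^\top\Sigma_2^{-1}B_2)^{-1}.
\end{equation}
Here $(B_1,\Sigma_1)$ and $(B_2,\Sigma_2)$ are the expected Jacobians and covariance matrices of the QIF equations and of the subgroup equations. Later work allows for sampling error in the summaries (Zhang et al., 2020) and gives the semiparametric efficiency bound (Hu et al., 2022). Huang et al.\ (2026) compare types of subgroup summary, and remark that more subgroups should bring more efficiency. In these theories the summary has a fixed dimension and the rate remains $n^{-1/2}$. A growing number of moments can change the rate of GMM (Han and Phillips, 2006), and a very large auxiliary sample can give faster rates in parametric models (Chen, 2026). We know of no earlier result that determines the accuracy obtainable from subgroup means as the partition is refined.

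The problem is also related to regression with grouped covariates. Grouping generally destroys point identification (Manski and Tamer, 2002). Using the midpoints of the groups causes a bias of order $h^2$, which is the subject of Sheppard's corrections (Sheppard, 1898; Dempster and Rubin, 1983). This bias involves the derivative of the log density of the covariates, as in the measurement error expansion of Chesher (1991). We use that classical expansion. We also use the reconstruction of a density from cell masses (Boneva et al., 1971), integration by parts as in average derivative estimation (H\"ardle and Stoker, 1989), and the duality of optimal recovery (Donoho, 1994).

In this paper the subgroups are formed from all covariates of the first visit, as in the four-group simulation of He et al.\ (2018), and the continuous covariates are cut into intervals of width $h$. We show that the covariance matrix (\ref{old}) is then of order $h^2$, and that a simple estimator achieves it however fast $K$ grows. This includes $K$ much larger than $n$, where the weight matrix of He et al.\ is singular. On fine grids, however, (\ref{old}) is not optimal. A second estimator converges at the rate $h^2/\sqrt n$ in place of $h/\sqrt n$. Matching lower bounds show that the two estimators together are optimal at every width. For the lower bounds we construct smooth covariate densities that reproduce all $K$ means exactly while the regression coefficient changes.

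Section 2 gives the model, the estimators and their properties. Section 3 works out an example, and Section 4 discusses the limits of the results. The conditions and proofs are in the Appendix.

\section{Main Results}

\subsection{Marginal Model and Auxiliary Information}

We observe $n$ independent copies of $(X,Y)$. The response is $Y=(Y_1,\dots,Y_q)^\top$, the rows of $X$ are the covariates $X_1,\dots,X_q\in\R^p$ of the $q$ visits, and
\begin{equation}\label{model}
\E(Y_j\mid X)=\mu_j=g(X_j^\top\beta),\qquad j=1,\dots,q,
\end{equation}
where $g$ is a known inverse link. No variance function or correlation structure is imposed.

Write $T=X_1=(Z,U)$, and split $\beta=(\alpha,b)$ in the same way. The discrete part $Z$, which may include an intercept, lies in a finite set $\cZ$. The continuous part $U$ lies in $[0,1]^d$. The density $f$ of $T$ on $\cT=\cZ\times[0,1]^d$, with respect to counting measure times Lebesgue measure, is unknown. Derivatives of functions of $t=(z,u)$ are taken in $u$, and a vector in $\R^d$ is added to $t$ in its last $d$ coordinates.

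Fix $s>0$, and put $r=\lceil s\rceil-1$ and $\sigma=\min(s,1)$. Let $[F]_s$ be the largest H\"older constant of exponent $s-r$ among the partial derivatives of $F$ of order $r$. We write $\cP$ for the class of laws that satisfy (\ref{model}) and Conditions C1--C3 in the Appendix. The main requirements are that $f$ is bounded away from zero and that $[f]_s\le H$.

Let $\Omega_1,\dots,\Omega_K$ partition $\cT$, and put $\pi_k=P(T\in\Omega_k)$ and $I=[-1/2,1/2]^d$. The partition is a {\it grid of width $h$} if $1/h$ is an integer and each cell is, up to its boundary, a cube $c_k+hI$. Then $K=|\cZ|h^{-d}$. More generally, it is {\it regular of width $h$} if each cell has a single value of $z$, contains the interior of a cube $c_k+hI$, and has diameter at most $Ah$, where $A$ is a fixed constant. We write $c(t)=c_k$ for $t\in\Omega_k$.

As in He et al.\ (2018), the auxiliary information consists of the population means
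\begin{equation}\label{aux}
\phi_k=(\phi_{k1},\dots,\phi_{kq})^\top=\E(Y\mid T\in\Omega_k),\qquad k=1,\dots,K.
\end{equation}
The proportions $\pi_k$ are unknown. We study (\ref{aux}) on grids.

We also consider a {\it sample table} in place of (\ref{aux}). It gives the count $N_k$ and the mean response $\bar Y_k$ of each subgroup in an independent sample of size $N$ from the same law, with $\bar Y_k=0$ if $N_k=0$. The case $N=\infty$ means that $\pi_k$ and $\phi_k$ are both known. Sample tables are studied on all regular partitions.

\subsection{GMM Estimators with Auxiliary Information}

Put $\eta_k=g^{-1}(\phi_{k1})$, and let $\widetilde\beta$ be the least squares coefficient of the $\eta_k$ on the centres $c_k$. Lemma \ref{cell} gives a constant $C_1$, depending only on $\cP$, such that
\begin{equation}\label{pilot}
\|\widetilde\beta-\beta\|\le C_1h^{1+\sigma}.
\end{equation}
Define the residual
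\[
e(t,\beta)=\{g(t^\top\beta)-\phi_{k1}\}/g'(\eta_k),\qquad t\in\Omega_k .
\]
At the true $\beta$ it has mean zero in every subgroup. Our first estimator $\widehat\beta_1$ minimizes the norm of
\[
\Psi_1(\beta)=\frac1n\sum_{i=1}^nc(T_i)\,e(T_i,\beta)
\]
over the closed ball of radius $h$ about $\widetilde\beta$.

The main part of $e$ is a sawtooth function of size $h$. The second estimator removes it by averaging over neighbouring cells. Suppose that masses are assigned to the unit intervals centred at the integers. On each interval, take the polynomial of degree at most $2\lceil s\rceil$ whose integrals over the $2\lceil s\rceil+1$ nearest intervals equal their masses. It is the derivative of the Lagrange interpolant of the cumulative masses. This rule is linear, local and shift invariant. Its $d$-fold tensor product is therefore given by a bounded, compactly supported kernel $\Lambda$, and the operator
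\[
\cR F(v)=\sum_{m\in\mathbb Z^d}\Lambda(v-m)\int_{m+I}F
\]
satisfies
\begin{equation}\label{repro}
\cR F=F\quad\text{for every polynomial $F$ of degree at most $\lceil s\rceil$.}
\end{equation}

Let $\cA$ be the set of infinitely differentiable functions with compact support in $\cZ\times(0,1)^d$. For an instrument $a\in\cA$, or a vector of such instruments, define
\begin{equation}\label{psi}
\psi_a(t,\beta)=\sum_{m\in\mathbb Z^d}a\{c(t)+hm\}\int_Ie\{c(t)+hm+hv,\beta\}\,\Lambda(m+v)\,dv ,
\end{equation}
where terms outside $\cT$ are zero. Put $\bar\psi_a(\beta)=n^{-1}\sum_i\psi_a(T_i,\beta)$. Fix a smooth function $w\ge0$, not identically zero, with compact support in $(0,1)^d$, and let $\Psi_2=\bar\psi_a$ with $a(t)=w(u)t$. Our second estimator $\widehat\beta_2$ minimizes $\|\Psi_2\|$ over the closed ball of radius $2C_1h^{1+\sigma}$ about $\widetilde\beta$. It uses the sample only through the number of subjects in each subgroup.

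For full efficiency we take one more GMM step. Choose linearly independent $a_1,a_2,\ldots\in\cA$, starting with the components of $w(u)t$, whose span is dense in $\cA$ for the $C^1$ norm. For $L\ge p$ and $a=(a_1,\dots,a_L)^\top$, set
\[
\widehat M=\frac1n\sum_ia(T_i)T_i^\top,\qquad
\widehat\Sigma=\frac1n\sum_i\psi_a(T_i,\widehat\beta_2)\psi_a(T_i,\widehat\beta_2)^\top,
\]
\[
\widehat\beta_{2,L}=\widehat\beta_2-(\widehat M^\top\widehat\Sigma^{-1}\widehat M)^{-1}\widehat M^\top\widehat\Sigma^{-1}\bar\psi_a(\widehat\beta_2).
\]
If an inverse does not exist, we keep $\widehat\beta_2$.

For a sample table, $\widehat\beta_3$ minimizes over the parameter set the norm of
\[
\Psi_3(\beta)=\sum_k\frac{N_k}{N}c_k\{g(c_k^\top\beta)-\bar Y_{k1}\}+\widehat\Delta(\beta).
\]
The last term corrects for the use of the points $c_k$. With $G(t,\beta)=c(t)\{g(t^\top\beta)-g(c(t)^\top\beta)\}$, it is
\[
\widehat\Delta(\beta)=
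\begin{cases}
n^{-1}\sum_iG(T_i,\beta),& nh^{2s}\ge1,\\[1mm]
\sum_k\int_{\Omega_k}G(t,\beta)\widehat f_k(t)\,dt,& nh^{2s}<1 .
\end{cases}
\]
Here $\widehat f_k$ is a polynomial fitted to the external counts near $\Omega_k$. It is specified in the proof of Theorem \ref{table}.

\subsection{Large sample properties}

The symbol $\asymp$ means that the ratio of the two sides lies between positive constants that do not depend on $n$, $N$ or $h$. Infima are over all estimators based on the $n$ complete records and the auxiliary information for all $q$ visits.

\begin{theorem}\label{rate}
Under Conditions C1--C3 there is $h_0>0$ such that, for all $n\ge1$ and all grids of width $h\le h_0$ with known means (\ref{aux}),
\[
\inf_{\widehat\beta}\sup_{P\in\cP}\E\|\widehat\beta-\beta\|^2\asymp h^2\min(n^{-1},h^{2s})+\frac{h^4}{n}.
\]
The rate is attained by $\widehat\beta_1$ if $nh^{2s}\ge1$, and by $\widehat\beta_2$ otherwise.
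\end{theorem}

As $n\to\infty$ and $h\to0$, there are three ranges. The last occurs only if $s>1$.
\begin{center}
\begin{tabular}{lll}
\hline
Range & Definition & Optimal error\\
\hline
coarse & $nh^{2s}\to\infty$ & $h/\sqrt n$\\
intermediate & $nh^{2s}\to0$ and $nh^{2s-2}\to\infty$ & $h^{1+s}$\\
fine & $nh^{2s-2}\to0$ & $h^2/\sqrt n$\\
\hline
\end{tabular}
\end{center}

For $b\ne0$, write $\partial_b=b^\top\nabla_u$, $\tau=b^\top u/\|b\|^2$ and $u^\perp=u-\tau b$. The $p$-vector
\[
\Gamma(t)=\tau t-\tfrac12\tau^2(0,b)
\]
satisfies $\partial_b\Gamma(t)=t$. Define
\[
V_1=\frac{\|b\|^2}{12}\{\E(TT^\top)\}^{-1},\qquad
V_2=\frac1{144}\big[\E\,\Var\{\Gamma(T)\mid Z,U^\perp\}\big]^{-1}.
\]
These matrices depend only on $(\beta,f)$, and not on the link or the variance of the response.

\begin{theorem}\label{clt}
Fix $P\in\cP$ with $b\ne0$, and let $n\to\infty$ and $h\to0$.

(a) At any relative speed of $n$ and $h$, $\ \sqrt n\,h^{-1}(\widehat\beta_1-\beta)\dto N_p(0,V_1)$.

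(b) In the fine range, $\sqrt n\,h^{-2}(\widehat\beta_{2,L}-\beta)\dto N_p(0,V_{2,L})$ for each fixed $L$. The matrix $V_{2,L}$ is consistently estimated by $h^{-4}(\widehat M^\top\widehat\Sigma^{-1}\widehat M)^{-1}$, and it decreases to $V_2$ as $L\to\infty$. There is a sequence $L_n\to\infty$, depending only on $\cP$ and the widths, for which
\[
\sqrt n\,h^{-2}(\widehat\beta_{2,L_n}-\beta)\dto N_p(0,V_2).
\]
\end{theorem}

The next result compares these limits with the theorem of He et al.\ (2018).

\begin{proposition}\label{compare}
Fix $P\in\cP$ with $b\ne0$, bounded covariates and nonsingular $\Sigma_1$. If $q>1$, suppose that, given $T$, the vector $(\mu_2,\dots,\mu_q)$ has a continuous mean and a uniformly positive definite covariance matrix. Then $h^{-2}V_{\rm fix}\to V_1$ as $h\to0$.
\end{proposition}

Thus $\widehat\beta_1$ achieves (\ref{old}) for any growth of $K$, and in the fine range $\widehat\beta_{2,L_n}$ improves on (\ref{old}) by a factor of order $h^2$. The reason is that the least favourable densities behind (\ref{old}) oscillate once in each cell with amplitude $n^{-1/2}$. Smoothness rules them out once $nh^{2s}\to0$.

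We now turn to the exact risk. Fix a pair $(\beta_0,f_0)$ allowed by C1 and C2, with $\beta_0$ interior to the parameter set and $b_0\ne0$. Let
\[
\cP_\delta=\{P\in\cP:\|\beta-\beta_0\|+\|f-f_0\|_\infty\le\delta\}.
\]
For $b\in\R^d$ and $\gamma\in\R^p$, define the two norms
\begin{align*}
\kappa(b)&=\sup\Big\{\int_I(b^\top v)\,\omega(v)\,dv:\ \omega\text{ is $\mathbb Z^d$-periodic},\ [\omega]_s\le1\Big\},\\
\nu(\gamma)&=\max\{\gamma^\top\xi:\ |t^\top\xi|f_0(t)\le1\text{ for all }t\in\cT\}.
\end{align*}
We say that a risk has {\it local limit} $R$ if its lower and upper limits as $n\to\infty$ both tend to $R$ as $\delta\downarrow0$.

\begin{theorem}\label{lam}
Assume Conditions C1--C3, and let $n\to\infty$ and $h\to0$.

(a) Let $\ell\ge0$ be a bounded Lipschitz loss with convex, symmetric sublevel sets. Put $(r_n,V)=(\sqrt n/h,V_1)$ in the coarse range and $(r_n,V)=(\sqrt n/h^2,V_2)$ in the fine range, with $V$ evaluated at $(\beta_0,f_0)$. Then
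\[
\inf_{\widehat\beta}\sup_{P\in\cP_\delta}\E\,\ell\{r_n(\widehat\beta-\beta)\}
\]
has local limit $\E\,\ell\{N_p(0,V)\}$. It is attained by $\widehat\beta_1$ and by $\widehat\beta_{2,L_n}$, respectively.

(b) In the intermediate range, if $s$ is not an integer, then for every $\gamma\in\R^p$
\[
h^{-2-2s}\inf_{\widehat\beta}\sup_{P\in\cP_\delta}\E(\gamma^\top\widehat\beta-\gamma^\top\beta)^2
\]
has local limit $\{H\kappa(b_0)\nu(\gamma)\}^2$.
\end{theorem}

The last theorem allows for sampling error in the means and for cells of general shape.

\begin{theorem}\label{table}
Under Conditions C1--C3 there is $h_0>0$ such that, for all $1\le n\le N\le\infty$ with $n$ finite, and all sample tables on regular partitions of width $h\le h_0$,
\[
\inf_{\widehat\beta}\sup_{P\in\cP}\E\|\widehat\beta-\beta\|^2\asymp\frac1N+h^2\min(n^{-1},h^{2s}).
\]
The rate is attained by $\widehat\beta_3$.
\end{theorem}

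The case $N=\infty$ shows that the term $h^4/n$ in Theorem \ref{rate} is the cost of not knowing the subgroup proportions. For finite $N$, the table gives the same rate $1/N$ as the complete external records if and only if $K$ is at least of order
\begin{equation}\label{design}
\min\{(N/n)^{d/2},\,N^{d/(2s+2)}\}.
\end{equation}

\section{An Example}

Let $T=(1,U)$ with scalar $U$, so that $h=1/K$. Suppose that the true density is uniform, although the analyst does not know this. Then $\Gamma(T)=b^{-1}(U,U^2/2)$, and for any link
\[
V_1=b^2\begin{pmatrix}1/3&-1/2\\-1/2&1\end{pmatrix},\qquad
V_2=b^2\begin{pmatrix}4/3&-5/2\\-5/2&5\end{pmatrix}.
\]
The standard error of the slope is asymptotically $|b|/(K\sqrt n)$ according to (\ref{old}). In the fine range, $\widehat\beta_{2,L_n}$ has asymptotic standard error $\sqrt5\,|b|/(K^2\sqrt n)$.

For $s=3$, the ranges are separated at $K=n^{1/6}$ and $K=n^{1/4}$. With $K\asymp n^{1/3}$, formula (\ref{old}) gives an error of order $n^{-5/6}$, while the optimal error is of order $n^{-7/6}$. The improvement therefore appears even when every subgroup contains many subjects. If the table comes from a sample of size $N=n^2$, then by (\ref{design}) an order of $n^{1/4}$ subgroups is necessary and sufficient to match the rate of the complete external records.

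\section{Discussion}

The gain in rate requires the subgroups to resolve all covariates of one visit. If the covariance matrix of $(\mu_1,\dots,\mu_q)$ within subgroups stays bounded below, then (\ref{old}) does not tend to zero. Our results do not cover that case, and they do not replace the theorem of He et al.\ (2018) for an arbitrary fixed partition. The lower bounds refer to the mean model (\ref{model}), with the laws of the responses and of the later covariates otherwise unknown.

We have not found the exact constants on the boundaries between ranges, in the intermediate range for integer $s$, or for sample tables. The choice between the two estimators uses $s$, and adaptation to unknown smoothness remains open. We have also assumed throughout that the auxiliary information describes the sampled population.

\bigskip
\noindent{\Large\bf Appendix}
\medskip

The class $\cP$ is defined by (\ref{model}) and the following conditions.
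\begin{enumerate}
\item[C1.] The function $g$ is infinitely differentiable on $\R$, with $g'>0$. The parameter $\beta$ lies in a closed ball $\cB$ of positive radius. The set $\cZ$ spans $\R^{p-d}$, and $d\ge1$.
\item[C2.] For each $z$, we have $f(z,\cdot)\ge c_0$ and $[f(z,\cdot)]_s\le H$, and the partial derivatives of $f(z,\cdot)$ of orders $0,\dots,r$ are bounded by $C_0$.
\item[C3.] $\E\|Y\|^2\le C_0$.
\end{enumerate}
The constants satisfy $0<c_0<1/|\cZ|$, $H>0$ and $C_0>\max\{1,q\sup_{\cT\times\cB}g(t^\top\beta)^2\}$.

Below, $h$ is small, and $c$ and $C$ are positive constants. Order terms are uniform over cells and over $\cP$, but may depend on functions fixed in the argument, such as an instrument. We write $\|F\|_s$ for the maximum of $[F]_s$ and the supremum norms of the derivatives of orders $0,\dots,r$. By C1 and C2, the matrices $\E(TT^\top)$ and $\E\{w(U)TT^\top\}$ are uniformly positive definite.

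\begin{lemma}\label{cell}
On a grid, for $t=c_k+hv\in\Omega_k$ and $\|\beta'-\beta\|\le2h$,
\begin{equation}\label{e1}
\eta_k=c_k^\top\beta+O(h^{1+\sigma}),\quad
e(t,\beta)=hb^\top v+O(h^{1+\sigma}),\quad
\frac{\partial e(t,\beta')}{\partial\beta'}=t+O(h),
\end{equation}
and (\ref{pilot}) holds. If $s>1$, then
\begin{equation}\label{e2}
e(t,\beta)=hb^\top v+\frac{h^2g''(c_k^\top\beta)}{2g'(c_k^\top\beta)}\Big\{(b^\top v)^2-\frac{\|b\|^2}{12}\Big\}-\frac{h^2}{12}\partial_b\log f(c_k)+o(h^2).
\end{equation}
\end{lemma}

\noindent{\em Proof.}
Given $T\in\Omega_k$, the density of $v$ on $I$ is $1+O(h^\sigma)$. If $s>1$, it is $1+hv^\top\nabla\log f(c_k)+o(h)$. Integrate the expansion
\[
g(t^\top\beta)=g(c_k^\top\beta)+hg'(c_k^\top\beta)b^\top v+\tfrac12h^2g''(c_k^\top\beta)(b^\top v)^2+O(h^3)
\]
against this density. The uniform law on $I$ has mean zero and uncorrelated coordinates of variance $1/12$. Hence $\phi_{k1}=g(c_k^\top\beta)+O(h^{1+\sigma})$, and for $s>1$
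\[
\phi_{k1}=g(c_k^\top\beta)+\frac{h^2}{12}g'(c_k^\top\beta)\,\partial_b\log f(c_k)+\frac{h^2}{24}g''(c_k^\top\beta)\|b\|^2+o(h^2).
\]
This gives the expansions of $\eta_k$ and $e$. The derivative of $e$ is $t\,g'(t^\top\beta')/g'(\eta_k)=t+O(h)$. Finally, $K^{-1}\sum_kc_kc_k^\top$ has a positive definite limit, so (\ref{pilot}) follows from the expansion of $\eta_k$.
\qed

For $s>1$, define $\cD a=\partial_b(af)/f$.

\begin{lemma}\label{smooth}
Fix $a\in\cA$. On a grid the following statements hold.

(i) $\psi_a(t,\beta)=O(h^{1+\sigma})$, and $\partial\psi_a(t,\beta')/\partial\beta'=a(t)t+O(h)$ for $\|\beta'-\beta\|\le2h$.

(ii) If $s>1$, then $\psi_a(t,\beta)=-h^2\cD a(t)/12+o(h^2)$.

(iii) $\E\psi_a(T,\beta)=O(h^{1+s})$.

(iv) If $s$ is not an integer, then $|\E\psi_a(T,\beta)|\le h^{1+s}\{H\kappa(b)\int|a|+o(1)\}$.
\end{lemma}

\noindent{\em Proof.}
Since $a$ vanishes near the boundary, we need only consider cells whose neighbours in (\ref{psi}) lie in $\cT$. Applying (\ref{repro}) to constant and linear functions gives
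\begin{equation}\label{pu}
\sum_m\Lambda(m+v)=1,\qquad\sum_mm\,\Lambda(m+v)=-v .
\end{equation}
Let $t\in\Omega_k$, and expand $a(c_k+hm)=a(c_k)+hm^\top\nabla a(c_k)+O(h^2)$. By (\ref{pu}), the term $hb^\top v$ of $e$ contributes to (\ref{psi}) the amount
\[
h\,a(c_k)\int_Ib^\top v\,dv-h^2\int_I(b^\top v)\,v^\top\nabla a(c_k)\,dv+O(h^3)
=-\frac{h^2}{12}\partial_ba(c_k)+O(h^3).
\]
Together with (\ref{e1}) and (\ref{pu}), this proves (i). In the other two terms of (\ref{e2}), replacing $c_k+hm$ by $c_k$ costs $o(h^2)$. By (\ref{pu}), the first then integrates to zero, and the second contributes $-h^2a(c_k)\partial_b\log f(c_k)/12$. This proves (ii).

Put $f_k(v)=f(c_k+hv)$. Interchange the two sums over cells in $\E\psi_a$, and use $\int_Ie(c_k+hv,\beta)f_k(v)\,dv=0$. We obtain
\begin{equation}\label{bias}
\E\psi_a(T,\beta)=\sum_kh^da(c_k)\int_Ie(c_k+hv,\beta)\{\cR f_k(v)-f_k(v)\}\,dv .
\end{equation}
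On bounded sets, $f_k$ is within $O(h^s)$ of its Taylor polynomial of degree $r$. So $\cR f_k-f_k=O(h^s)$ on $I$ by (\ref{repro}). Since $e=O(h)$, (iii) follows.

For (iv), let $F_h=h^{-s}\sum_kh^da(c_k)f_k$. By (\ref{e1}) and (\ref{bias}),
\[
h^{-1-s}\E\psi_a(T,\beta)=\int_I(b^\top v)(\cR F_h-F_h)\,dv+o(1).
\]
Take any sequence of laws in $\cP$ with $h\to0$, and pass to a subsequence on which $b$ converges. On every bounded set, $[F_h]_s\le H\int|a|+o(1)$. For fixed $m\in\mathbb Z^d$,
\[
F_h(v+m)-F_h(v)=h^{-s}\sum_kh^d\{a(c_k-hm)-a(c_k)\}f_k(v).
\]
The derivatives of order $r$ of this difference are $O(h^{1+r-s})=o(1)$, because $s<r+1$. Subtract from $F_h$ its Taylor polynomial of degree $r$ at zero, which does not change $\cR F_h-F_h$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally in $C^r$ to a function $F$ with $[F]_s\le H\int|a|$, whose derivatives of order $r$ are periodic.

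Such an $F$ is a periodic function $\omega$ plus a polynomial of degree at most $r$. Indeed, if $r\ge1$, subtract a polynomial so that the derivatives of order $r$ have mean zero on $I$. Those of order $r-1$ are then periodic, and the step can be repeated. We have $[\omega]_s=[F]_s$, and $\cR\omega$ is constant by (\ref{pu}). The limit of the integral is therefore $-\int_I(b^\top v)\omega\,dv$, whose absolute value is at most $H\kappa(b)\int|a|$. The sequence was arbitrary, so (iv) holds uniformly.
\qed

\begin{lemma}\label{root}
Let $\Psi$ be a continuously differentiable map into $\R^p$ on a closed ball containing $\beta$, with Jacobian satisfying $\xi^\top\dot\Psi\xi\ge c\|\xi\|^2$ throughout. Every minimizer $\widehat\beta$ of $\|\Psi\|$ over the ball satisfies $\|\widehat\beta-\beta\|\le2\|\Psi(\beta)\|/c$. An interior minimizer is a root.
\end{lemma}

\noindent{\em Proof.}
Integration along a segment gives $c\|\widehat\beta-\beta\|\le\|\Psi(\widehat\beta)-\Psi(\beta)\|\le2\|\Psi(\beta)\|$. At an interior minimizer, $\dot\Psi^\top\Psi=0$, and $\dot\Psi$ is nonsingular.
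\qed

We next construct the alternatives for the lower bounds. Fix $\beta_0$ interior to $\cB$ with $b_0\ne0$. Call $f_0$ a {\it smooth interior density} if it is infinitely differentiable on a neighbourhood of the cube for each $z$, and satisfies the bounds in C2 strictly. The uniform density is an example. Say that $(\beta,f)$ {\it matches} $(\beta_0,f_0)$ if both pairs give the same $\phi_{k1}$ for every $k$.

\begin{lemma}\label{families}
Let $f_0$ be a smooth interior density, and let $\xi\in\R^p$ be small.

(i) Let $\omega$ be smooth, with compact support in the interior of $I$, $\int\omega=0$ and $\int(b_0^\top v)\omega\,dv=1$. On a regular partition there is a density $f$ such that $(\beta_0+h\xi,f)$ matches $(\beta_0,f_0)$ and has the same $\pi_k$, with
\[
\|f-f_0\|_\infty\le C\|\xi\|,\qquad\|f-f_0\|_s\le Ch^{-s}\|\xi\| .
\]
On a grid, $f/f_0=1-\omega(v)c_k^\top\xi+O(h\|\xi\|)$ at $t=c_k+hv$.

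(ii) Let $\Gamma^\circ=\Gamma-\zeta(z,u^\perp)$, where $\zeta$ is smooth and $\Gamma$ and $u^\perp$ are formed with $b_0$. On a grid there is a density $f$ such that $(\beta_0+h^2\xi,f)$ matches $(\beta_0,f_0)$, with $\|f-f_0\|_s\le C\|\xi\|$ and
\[
f/f_0=1-12\,\xi^\top\Big(\Gamma^\circ-\int\Gamma^\circ f_0\Big)+O(h\|\xi\|+\|\xi\|^2).
\]
\end{lemma}

\noindent{\em Proof.}
We first turn an approximate match into an exact one. Let $\|\beta-\beta_0\|\le h$, and let $f_1$ be a bounded density with cell masses $\pi_k$. Let $\varepsilon_k$ be the value of $\phi_{k1}$ under $(\beta,f_1)$ minus its value under $(\beta_0,f_0)$. With $\omega$ as in (i), add $\lambda_kh^{-d}\pi_k\omega(v)$ to $f_1$ at $c_k+hv$. This preserves $\pi_k$ and changes $\phi_{k1}$ by
\[
\lambda_k\int_Ig\{(c_k+hv)^\top\beta\}\omega(v)\,dv=\lambda_kh\{g'(c_k^\top\beta_0)+O(h)\}.
\]
The change is linear in $\lambda_k$, so we can make it equal to $-\varepsilon_k$. The added functions have disjoint supports, and the resulting $f$ satisfies
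\begin{equation}\label{correct}
\|f-f_1\|_\infty\le Ch^{-1}\max_k|\varepsilon_k|,\qquad
\|f-f_1\|_s\le Ch^{-1-s}\max_k|\varepsilon_k| .
\end{equation}

For (i), take $f_1=f_0$. Then $\varepsilon_k=hg'(c_k^\top\beta_0)c_k^\top\xi+O(h^2\|\xi\|)$, and so $\lambda_k=-c_k^\top\xi+O(h\|\xi\|)$. On a grid, $h^{-d}\pi_k=f_0(t)+O(h)$ for $t\in\Omega_k$. This proves (i).

For (ii), the mismatch must first be made so small that (\ref{correct}) does not spoil the smoothness. Extend $\theta_0=\log f_0$ smoothly to $\cZ\times\R^d$. For a smooth function $\theta$, define
\[
\Phi(\beta,\theta)(t)=\frac{\int_Ig\{(t+hv)^\top\beta\}\exp\{\theta(t+hv)\}\,dv}{\int_I\exp\{\theta(t+hv)\}\,dv}.
\]
At $t=c_k$, this is $\phi_{k1}$ for the density proportional to $\exp(\theta)$. Put $\beta=\beta_0+h^2\xi$. The derivative of $\Phi$ with respect to $\theta$ in a smooth direction $\chi$ is the covariance of $g\{(t+hv)^\top\beta\}$ and $\chi(t+hv)$ under a density $1+O(h)$ on $I$. Integrating this derivative gives, for $i\ge0$ and uniformly on compact sets,
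\begin{equation}\label{step}
\Phi(\beta,\theta+h^i\chi)-\Phi(\beta,\theta)=\frac{h^{i+2}}{12}g'(t^\top\beta_0)\,\partial_{b_0}\chi+O(h^{i+3}).
\end{equation}
This also holds when $\theta$ is a polynomial in $h$ with smooth coefficients.

We construct smooth functions $\chi_i(t,\xi)$, not depending on $h$ and vanishing at $\xi=0$, such that
\[
R_m(t,h,\xi)=\Phi\Big(\beta,\theta_0+\sum_{i=0}^mh^i\chi_i\Big)(t)-\Phi(\beta_0,\theta_0)(t)=O(h^{m+3}).
\]
Take $\chi_0=-12\xi^\top\Gamma^\circ$, so that $\partial_{b_0}\chi_0=-12t^\top\xi$. Since
\[
\Phi(\beta,\theta_0)-\Phi(\beta_0,\theta_0)=h^2g'(t^\top\beta_0)t^\top\xi+O(h^3),
\]
equation (\ref{step}) gives $R_0=O(h^3)$. Suppose the claim holds for $m$. The function $R_m$ is smooth in $(t,h,\xi)$, including at $h=0$, and vanishes at $\xi=0$. By Taylor's theorem, $R_m=h^{m+3}\rho_m(t,h,\xi)$, where $\rho_m$ is smooth and vanishes at $\xi=0$. Solve
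\[
\partial_{b_0}\chi_{m+1}=-12\rho_m(t,0,\xi)/g'(t^\top\beta_0)
\]
by integrating along lines in the direction $b_0$, starting from zero on the hyperplane $b_0^\top u=0$. The solution is smooth and vanishes at $\xi=0$. By (\ref{step}), $R_{m+1}=O(h^{m+4})$, which completes the induction.

Stop at $m=\lceil s\rceil$, and let $f_1$ be the density proportional to $\exp(\theta_0+\sum_{i\le m}h^i\chi_i)$. It satisfies both estimates claimed for $f$. Its mismatch is $\varepsilon_k=R_m(c_k,h,\xi)=O(h^{m+3}\|\xi\|)$. By (\ref{correct}), the exact correction has $\|f-f_1\|_s=O(h^2\|\xi\|)$, so it preserves both estimates.
\qed

For $\beta$ near $\beta_0$, we extend $(\beta,f)$ to a law $P_{\beta,f}$ of $(X,Y)$ as follows. The vectors $X_2,\dots,X_q$ are independent of each other and of $T$. Each takes two fixed values in $\cT$ at which $t^\top\beta_0$ differs. Their probabilities equal $1/2$ at $\beta_0$, and vary smoothly with $\beta$ so that $\E g(X_j^\top\beta)$ stays constant. Given $X$, the $Y_j$ are independent, satisfy (\ref{model}), and take the values $\pm y_0$, where $y_0>\sup_{\cT\times\cB}|g(t^\top\beta)|$ and $qy_0^2\le C_0$. Then
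\begin{equation}\label{lr}
\frac{dP_{\beta,f}}{dP_{\beta_0,f_0}}=\frac{f(T)}{f_0(T)}\{1+O(\|\beta-\beta_0\|)\}.
\end{equation}
Matching pairs give the same vectors $\phi_k$. They also give the same law of $Y$ in each subgroup, because there the components of $Y$ are independent and two-valued.

\medskip
\noindent{\em Proof of Theorem \ref{rate}.}
For small $h$, (\ref{pilot}) places $\beta$ within half the radius of the centre of each ball used in Section 2.2. By Lemmas \ref{cell} and \ref{smooth}, the Jacobians of $\Psi_1$ and $\Psi_2$ on these balls are
\[
\frac1n\sum_iT_iT_i^\top+O(h),\qquad\frac1n\sum_iw(U_i)T_iT_i^\top+O(h).
\]
By Chebyshev's inequality, Lemma \ref{root} applies with a fixed $c>0$ outside an event of probability at most $C/n$. On that event the error is at most the diameter of the ball. The summands of $\Psi_1(\beta)$ have mean zero and are $O(h)$. Those of $\Psi_2(\beta)$ have mean $O(h^{1+s})$ and are $O(h^{1+\sigma})$. Hence
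\begin{equation}\label{mse}
\E\|\widehat\beta_1-\beta\|^2\le\frac{Ch^2}{n},\qquad
\E\|\widehat\beta_2-\beta\|^2\le C\Big(h^{2+2s}+\frac{h^{2+2\sigma}}{n}\Big).
\end{equation}
The term $h^{2+2\sigma}/n$ equals $h^4/n$ if $s>1$, and is at most $h^{2+2s}$ otherwise. This proves the upper bound.

For the lower bound we use the two-point inequality (Tsybakov, 2009, Theorem 2.2). If two laws of the data, with parameters $\beta$ and $\beta_0$, have $\chi^2$ divergence at most one, then every estimator has mean squared error at least $c\|\beta-\beta_0\|^2$ under one of them.

Let $f_0$ be uniform. Apply Lemma \ref{families}(i) with $\|\xi\|=c'\min(n^{-1/2},h^s)$, and Lemma \ref{families}(ii) with $\zeta=0$ and $\|\xi\|=c'n^{-1/2}$. For a small constant $c'$, both alternatives lie in $\cP$, and both have the same auxiliary information as $P_{\beta_0,f_0}$. By (\ref{lr}), the $\chi^2$ divergence for $n$ subjects is at most $(1+C\|\xi\|^2)^n-1\le1$. The parameters differ from $\beta_0$ by $h\xi$ and by $h^2\xi$, respectively. These give the two terms of the lower bound.
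\qed

\noindent{\em Proof of Theorem \ref{clt}.}
For later use, we allow the law to vary with $n$ in $\cP$, provided that $\beta$ converges to a point with $b\ne0$ and $f$ converges uniformly. For $s>1$, $f$ then converges in $C^1$. Expectations in the limits refer to the limiting pair.

By (\ref{mse}), the error of each estimator divided by the radius of its ball tends to zero in probability. So, by Lemma \ref{root}, both estimators are roots with probability tending to one. Thus
\[
\widehat\beta_1-\beta=-\{\E(TT^\top)+o_p(1)\}^{-1}\Psi_1(\beta).
\]
The vectors $h^{-1}c(T)e(T,\beta)$ are bounded and centred. By (\ref{e1}), their covariance matrix tends to $\|b\|^2\E(TT^\top)/12$. The Lindeberg theorem gives (a).

For (b), fix $L$, and put $a=(a_1,\dots,a_L)^\top$, $M_L=\E\{a(T)T^\top\}$ and $S_L=\E\{\cD a(T)\cD a(T)^\top\}$. The first $p$ rows of $M_L$ form a nonsingular matrix. The matrix $S_L$ is also nonsingular, because a compactly supported function annihilated by $\partial_b$ is zero.

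We have $\E\,\cD a(T)=0$, and $\sqrt n\,h^{s-1}\to0$ in the fine range. Lemma \ref{smooth}(ii) and (iii) and the Lindeberg theorem therefore give
\[
\sqrt n\,h^{-2}\bar\psi_a(\beta)\dto N_L(0,S_L/144).
\]
By (\ref{mse}), $\widehat\beta_2-\beta=O_p(h^2/\sqrt n)$. Lemma \ref{smooth}(i) and (ii) then show that $144h^{-4}\widehat\Sigma\to S_L$ in probability, and that
\[
\bar\psi_a(\widehat\beta_2)=\bar\psi_a(\beta)+\widehat M(\widehat\beta_2-\beta)+o_p(h^2/\sqrt n).
\]
Substitution in the definition of $\widehat\beta_{2,L}$ proves the normal limit and the consistency of the variance estimator, with
\[
V_{2,L}=(144M_L^\top S_L^{-1}M_L)^{-1}.
\]

Since $\partial_b\Gamma=t$, integration by parts gives $M_L=-\E\{\cD a(T)\Gamma(T)^\top\}$. So $M_L^\top S_L^{-1}M_L$ is the second moment matrix of the componentwise projection of $\Gamma$ on the span of $\cD a_1,\dots,\cD a_L$ in $L^2(f)$. A function $\zeta$ is orthogonal to all the $\cD a_l$ if and only if $\int\zeta\,\partial_b(af)=0$ for all compactly supported $C^1$ functions $a$. As $f$ is positive and $C^1$, this says that $\partial_b\zeta=0$ in the sense of distributions. Lines meet the open cube in intervals, so this is equivalent to $\zeta$ being a function of $(z,u^\perp)$ almost everywhere.

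The projections therefore converge to $\Gamma-\E(\Gamma\mid Z,U^\perp)$. The covariance matrix of this limit is nonsingular: if $\xi^\top\Gamma$ is a function of $(z,u^\perp)$, then $\xi^\top t=0$ on $\cT$, and so $\xi=0$. Hence $V_{2,L}$ decreases to $V_2$.

Finally, let $\epsilon_{n,L}$ be the supremum, over $P\in\cP$ with $\|b\|\ge1/L$, of the bounded Lipschitz distance between the law of $\sqrt n\,h^{-2}(\widehat\beta_{2,L}-\beta)$ and $N_p(0,V_{2,L})$. These pairs $(\beta,f)$ form a compact subset of $\R^p\times C^1$, on which $V_{2,L}$ is continuous. The limit was proved along all convergent sequences, so $\epsilon_{n,L}\to0$ for each $L$. Choose $L_n\to\infty$ slowly enough that $\epsilon_{n,L_n}\to0$.
\qed

\noindent{\em Proof of Proposition \ref{compare}.}
Let $D_k$ be the mean of $\partial\mu/\partial\beta^\top$ and $W_k$ the covariance matrix of $\mu=(\mu_1,\dots,\mu_q)^\top$ in subgroup $k$. Since $\Sigma_2$ is block diagonal,
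\[
B_2^\top\Sigma_2^{-1}B_2=\sum_k\pi_kD_k^\top W_k^{-1}D_k .
\]
Put $Q={\rm diag}(h^{-1},1,\dots,1)$. The first diagonal entry of $QW_kQ$ is $g'(c_k^\top\beta)^2\|b\|^2/12+o(1)$. The rest of its first row is $o(1)$, because $\E(\mu_j\mid T)$ is uniformly continuous. The remaining block is uniformly positive definite. The first row of $hQD_k$ is $g'(c_k^\top\beta)c_k^\top+o(1)$, and its other rows are $O(h)$. Hence $h^2B_2^\top\Sigma_2^{-1}B_2\to12\E(TT^\top)/\|b\|^2$. The QIF term in (\ref{old}) does not depend on $h$.
\qed

\noindent{\em Proof of Theorem \ref{lam}.}
For the lower bounds we may assume that $f_0$ is a smooth interior density. To see this, average $f_0\{z,(1-\epsilon)u+\epsilon u'\}$ over $u'$ with a smooth density supported inside the cube. The result is smooth, obeys the bounds in C2, and tends uniformly to $f_0$ as $\epsilon\to0$. Normalize it and mix it with the uniform density, with a small fixed weight. The bounds are then strict once $\epsilon$ is small. Moreover, $V_1$, $V_2$ and $\nu$ are continuous under uniform convergence of $f_0$. For $V_2$, this follows from
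\[
\xi^\top V_2^{-1}\xi=144\inf_\zeta\int\{\xi^\top\Gamma-\zeta(z,u^\perp)\}^2f_0 .
\]

{\it Part (a).} Put $\xi=n^{-1/2}\xi'$ in Lemma \ref{families}, using (i) in the coarse range and (ii) in the fine range. For fixed $\xi'$, we have $\|f-f_0\|_s\to0$, so the alternative eventually lies in $\cP_\delta$. The auxiliary information is constant along each family, and $r_n(\beta-\beta_0)=\xi'$.

By (\ref{lr}), the likelihood ratio of one subject is $1+n^{-1/2}\xi'^\top S_n^*+o(n^{-1/2})$, uniformly in the observation. Here $S_n^*$ is bounded, and its covariance matrix tends to
\[
J=\Big(\int\omega^2\Big)\E(TT^\top)\quad\text{in (i)},\qquad J=144\Var\{\Gamma^\circ(T)\}\quad\text{in (ii)}.
\]
The likelihood ratio has mean one. Expanding its logarithm shows that the log likelihood ratio of the sample is $\xi'^\top\Xi_n-\xi'^\top J\xi'/2+o_p(1)$, where $\Xi_n\dto N_p(0,J)$.

We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under this expansion with nonsingular $J$, it states that for any estimators of $\xi'$, the supremum over finite sets of $\xi'$ of the lower limit of the maximum risk is at least $\E\,\ell\{N_p(0,J^{-1})\}$.

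In (i), let $\omega$ approach $12b_0^\top v/\|b_0\|^2$ in $L^2(I)$, by multiplying this function by even cutoffs and rescaling. Then $\int\omega^2\to12/\|b_0\|^2$, and $J^{-1}\to V_1$. In (ii), let $\zeta$ approach $\E(\Gamma\mid Z,U^\perp)$ in $L^2(f_0)$. Then $J^{-1}\to V_2$. This proves the lower bounds.

The proof of Theorem \ref{clt} gives the normal approximations uniformly over $\cP_\delta$ for small $\delta$. Continuity of $V_1$ gives the upper bound for $\widehat\beta_1$. For fixed $L$, we eventually have $V_{2,L_n}\le V_{2,L}$. By Anderson's inequality, $\E\,\ell\{N_p(0,V)\}$ is nondecreasing in the matrix $V$. The risk of $\widehat\beta_{2,L_n}$ is thus at most $\E\,\ell\{N_p(0,V_{2,L})\}+o(1)$, uniformly. Let $\delta\downarrow0$ and then $L\to\infty$.

{\it Part (b), upper bound.} We may assume $\gamma\ne0$. The function
\[
\gamma\mapsto\inf\Big\{\int|a|:\ a\in\cA,\ \int a(t)\,t\,f_0(t)\,dt=\gamma\Big\}
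\]
is a norm on $\R^p$ whose dual norm is $\xi\mapsto\sup_t|t^\top\xi|f_0(t)$. It therefore equals $\nu$. Choose $a$ satisfying the constraint with $\int|a|\le\nu(\gamma)+\epsilon$, and estimate $\gamma^\top\beta$ by $\gamma^\top\widehat\beta_2-\bar\psi_a(\widehat\beta_2)$. By Lemma \ref{smooth}(i), the error is
\[
-\bar\psi_a(\beta)+\Big\{\gamma-\frac1n\sum_ia(T_i)T_i+O(h)\Big\}^\top(\widehat\beta_2-\beta).
\]
In the intermediate range, $h^{1+\sigma}/\sqrt n=o(h^{1+s})$. The expression in braces is $O(\delta+h)$ plus a centred average of $L^2$ norm $O(n^{-1/2})$. Use (\ref{mse}) for the first part, and the sure bound $\|\widehat\beta_2-\beta\|\le Ch^{1+\sigma}$ for the second. The product then has $L^2$ norm at most $\{C\delta+o(1)\}h^{1+s}$.

The standard deviation of $\bar\psi_a(\beta)$ is $o(h^{1+s})$, and its mean is bounded by Lemma \ref{smooth}(iv). Let $n\to\infty$, then $\delta\downarrow0$, and then $\epsilon\downarrow0$.

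{\it Part (b), lower bound.} By mollifying, centring and rescaling a nearly extremal function in the definition of $\kappa$, choose a smooth periodic $\omega_*$ with
\[
\int_I\omega_*=0,\qquad\int_I(b_0^\top v)\omega_*\,dv=1,\qquad[\omega_*]_s\le(1+\epsilon)/\kappa(b_0).
\]
Fix $\xi$ such that $H'=[\omega_*]_s\sup_t|t^\top\xi|f_0(t)<H$. Put $\beta=\beta_0+h^{1+s}\xi$, and let $f_1$ be the density proportional to
\[
f_0(t)\{1-h^s\,t^\top\xi\;\omega_*(v)\},\qquad t=c_k+hv .
\]
Periodicity makes this function smooth across cells. Its integral is $1+O(h^{1+s})$.

The change of $\beta$ adds $h^{1+s}g'(c_k^\top\beta_0)c_k^\top\xi+O(h^{2+s})$ to $\phi_{k1}$. The change of density subtracts the same leading term, with the same order of error. By (\ref{correct}), there is an exactly matching $f$ with $\|f-f_1\|_\infty=O(h^{1+s})$ and $\|f-f_1\|_s=O(h)$.

We check C2. All derivatives of $f_1-f_0$ up to order $r$ are $O(h^{s-r})$. Consider the H\"older quotient of a derivative of order $r$ at two points.
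\begin{itemize}
\item If the points are at most $\sqrt h$ apart, the quotient of $f_0$ is $o(1)$, because $f_0$ is smooth and $s-r<1$. By the Leibniz rule, the quotient of $f_1-f_0$ is at most $H'+o(1)$.
\item If they are farther apart, the quotient of $f_1-f_0$ is $O(h^{(s-r)/2})$.
\end{itemize}
Thus $[f]_s\le\max(H',[f_0]_s)+o(1)<H$, and $P_{\beta,f}\in\cP_\delta$ for large $n$.

Apply this construction to $\xi$ and to $-\xi$. The two laws have the same auxiliary information. Their likelihood ratio for one subject is $1+O(h^s)$, and $nh^{2s}\to0$. The total variation distance between the samples therefore tends to zero. For any value of an estimator, the average of its two squared errors is at least $h^{2+2s}(\gamma^\top\xi)^2$. Integrating against the minimum of the two sample laws bounds the maximum risk below by $\{1-o(1)\}h^{2+2s}(\gamma^\top\xi)^2$. Take the supremum over $\xi$, and let $\epsilon\downarrow0$.
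\qed

\noindent{\em Proof of Theorem \ref{table}.}
We first define $\widehat f_k$. For a large constant $A'\ge A$, choose a cube $O_k\subset\cT$ of side $A'h$ that contains $\Omega_k$. Let $\mathcal S_k$ index the cells that meet $O_k$. Every cell has volume of order $h^d$. So the sets $\mathcal S_k$ have bounded size, and each index belongs to a bounded number of them.

Let $F$ be a polynomial in $u$ of degree at most $r$. By equivalence of norms, its gradient on the concentric cube of side $3A'h$ is at most $C\max_{O_k}|F|/(A'h)$, where $C$ depends only on $d$ and $r$. Consider the cell containing a maximizer of $|F|$ on $O_k$. For large $A'$, we obtain
\begin{equation}\label{norming}
\max_{O_k}|F|\le2\max_{l\in\mathcal S_k}\Big|\frac1{|\Omega_l|}\int_{\Omega_l}F\Big| .
\end{equation}
Let $\widehat f_k$ be the polynomial of degree at most $r$ whose cell averages give the least squares fit to $N_l/(N|\Omega_l|)$, $l\in\mathcal S_k$. By (\ref{norming}), the fit is unique, reproduces polynomials, and has the form
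\[
\widehat f_k=\sum_{l\in\mathcal S_k}\frac{N_l}{N}F_{kl},\qquad\max_{O_k}|F_{kl}|\le Ch^{-d},
\]
with nonrandom polynomials $F_{kl}$. Applying the fit to a Taylor polynomial of $f$ gives $\E\widehat f_k=f+O(h^s)$ on $\Omega_k$.

The function $G$ and its derivative in $\beta$ are $O(h)$ on $\cT\times\cB$. Each version of $\widehat\Delta$ is therefore an average of independent terms that are $O(h)$ together with their derivatives. The first averages $n$ terms and has mean $\E G(T,\beta)$. The second averages $N$ terms and has mean $\E G(T,\beta)+O(h^{1+s})$. At the true parameter, the first sum in $\Psi_3$ averages $N$ independent terms with bounded variance and mean $-\E G(T,\beta)$. Hence
\[
\E\|\Psi_3(\beta)\|^2\le C\{N^{-1}+h^2\min(n^{-1},h^{2s})\}.
\]
For $\beta'\in\cB$, the Jacobian of $\Psi_3$ is $\sum_k(N_k/N)g'(c_k^\top\beta')c_kc_k^\top+O(h)$, and $g'$ is bounded below. So Lemma \ref{root} applies outside an event of probability at most $C/N$. Since $\cB$ is bounded, the upper bound follows. For $N=\infty$, replace $N_k/N$ by $\pi_k$ and $\bar Y_k$ by $\phi_k$ throughout.

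For the lower bound, let $f_0$ be uniform, and use Lemma \ref{families}(i) with $\|\xi\|=c'\min(n^{-1/2},h^s)$. The two laws have the same $\pi_k$ and the same law of $Y$ in every subgroup. The table thus has the same distribution under both, for every $N$. The two-point argument of Theorem \ref{rate} gives the bound $ch^2\min(n^{-1},h^{2s})$.

For finite $N$, also compare $P_{\beta_0,f_0}$ with $P_{\beta,f_0}$, where $\|\beta-\beta_0\|=c'N^{-1/2}$. By (\ref{lr}), even the $n+N\le2N$ complete records have $\chi^2$ divergence at most one when $c'$ is small. This gives the bound $c/N$ and completes the proof.
\qed

\bigskip
\noindent{\Large\bf References}

\begin{description}
\item Boneva, L. I., Kendall, D. and Stefanov, I. (1971). Spline transformations: three new diagnostic aids for the statistical data-analyst. {\it Journal of the Royal Statistical Society, Series B}, {\bf 33}, 1--70.

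\item Chatterjee, N., Chen, Y. H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. {\it Journal of the American Statistical Association}, {\bf 111}, 107--117.

\item Chen, Y. C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

\item Chesher, A. (1991). The effect of measurement error. {\it Biometrika}, {\bf 78}, 451--462.

\item Dempster, A. P. and Rubin, D. B. (1983). Rounding error in regression: the appropriateness of Sheppard's corrections. {\it Journal of the Royal Statistical Society, Series B}, {\bf 45}, 51--59.

\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. {\it Annals of Statistics}, {\bf 22}, 238--270.

\item Han, C. and Phillips, P. C. B. (2006). GMM with many moment conditions. {\it Econometrica}, {\bf 74}, 147--192.

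\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. {\it Econometrica}, {\bf 50}, 1029--1054.

\item H\"ardle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. {\it Journal of the American Statistical Association}, {\bf 84}, 986--995.

\item He, J., Duan, X., Zhang, S. and Li, H. (2018). Estimation of marginal model with subgroup auxiliary information. arXiv:1806.03087.

\item Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

\item Huang, M. Y., Qin, J. and Huang, C. Y. (2026). Integration of individual participant and aggregate data under dataset shift: summary statistic comparison and scalable computation. arXiv:2603.01378.

\item Imbens, G. W. and Lancaster, T. (1994). Combining micro and macro data in microeconometric models. {\it Review of Economic Studies}, {\bf 61}, 655--680.

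\item Liang, K. Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. {\it Biometrika}, {\bf 73}, 13--22.

\item Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. {\it Econometrica}, {\bf 70}, 519--546.

\item Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. {\it Biometrika}, {\bf 87}, 823--836.

\item Sheppard, W. F. (1898). On the calculation of the most probable values of frequency-constants, for data arranged according to equidistant divisions of a scale. {\it Proceedings of the London Mathematical Society}, {\bf 29}, 353--380.

\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. New York: Springer.

\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. New York: Springer.

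\item Zhang, H., Deng, L., Schiffman, M., Qin, J. and Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. {\it Biometrika}, {\bf 107}, 689--703.
\end{description}

\end{document}
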